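# The Price of Searching for Instruments in Time Series: An Entropy Bound for Limited-Information Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational expectations make every predetermined variable a valid instrumental variable (IV), but the useful ones have to be found in the data. I determine how much identifying information survives this search. For tests that are valid under the conditional moment restriction alone, only real-time forecastability carries information. In a Gaussian benchmark with $k$ nearly orthogonal IVs, the efficiency bound is $2k\,\mathrm{KL}(G*\varphi\,\|\,\varphi)$, where $G$ is the symmetrised distribution of the standardised first-stage coefficients. With concentration parameter $\|\mu\|^2$, this is $(\|\mu\|^2-2s\log(k/s))_+$ for $s$ equally strong IVs among very many, and $\|\mu\|^2-k\log(1+\|\mu\|^2/k)$ for normally distributed coefficients. One test attains the bound without knowledge of $G$. It has correct size under arbitrary feedback, persistence and numbers of IVs. The results yield the power envelope for testing whether the New Keynesian Phillips Curve is flat.

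## 1 Introduction

Phillips curves, Euler equations and policy rules are commonly estimated from one restriction, namely that the structural error cannot be predicted. This restriction supplies hundreds of valid IVs and does not say which of them are relevant. Inference based on a handful of IVs is notoriously imprecise (Mavroeidis, Plagborg-Møller and Stock, 2014). It is therefore important to know what the remaining ones can add.

Dovì (2021) shows by simulation that choosing IVs for their in-sample fit invalidates inference on the New Keynesian Phillips Curve (NKPC), even when the test is robust to weak identification. That paper extends the Sup Score test of Belloni et al. (2012) to time series. The test needs no assumption on the first stage, but its confidence sets are wide, and the paper ends by calling for more powerful methods. Ding, Yang and Guo (2026) refine its calibration and prove exact size and consistency. The closest work to mine is Mikusheva (2021), who estimates an IV on earlier observations and applies it to later ones. To my knowledge, the best attainable power is unknown, so that it is unclear how much of the imprecision is due to the methods.

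Existing efficiency theory does not settle this. The bounds of Hansen (1985) and Chamberlain (1987) make no charge for learning the optimal IV. The many-IV results of Bekker (1994), Chioda and Jansson (2009) and Mikusheva and Sun (2022) treat the IVs as strictly exogenous. Mikusheva and Sølvsten (2023) show that such an assumption is far from innocuous in high-dimensional time series.

The first contribution of this paper is a finite-sample bound on the power of every valid test, for any process generating the IVs. Power is limited by the sum of squares of the best *real-time* forecasts of the endogenous variable. Any test that extracts more from the full sample must over-reject under some law that satisfies the moment restriction.

The second contribution is the value of this bound with very many IVs. One entropy formula covers sparse first stages, dense first stages and the cases in between. In the sparse case, each relevant IV contributes its concentration parameter less $2\log(k/s)$, or nothing if this is negative. This charge remains even when the relevant IVs are strong enough to be recovered by the end of the sample.

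The third contribution is a test that attains the bound. The econometrician specifies an effect size and a desired power. If any valid test reaches that power, even one that knows the first-stage coefficients up to order and sign, then so does this test.

Several ingredients are borrowed. The power bound applies the least-favourable-model argument of Chamberlain (1987) and Wefelmeyer (1996) to a mixture of first stages. The link between sequential prediction and entropy is due to Duncan (1970), Dawid (1984) and Guo, Shamai and Verdú (2005). The threshold $2\log(k/s)$ is familiar from sparse recovery (Reeves, Xu and Zadik, 2019). The forecast combines exponential weighting (Vovk, 1990; Yang, 2004), compound decision rules (Robbins, 1951) and the second-guessing experts of Chernov et al. (2010).

**Notation.** $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $z_\alpha=\Phi^{-1}(1-\alpha)$. $\mathrm{KL}$ is relative entropy, $*$ is convolution and $a_+=\max(a,0)$. $\|\cdot\|$ is the Euclidean or operator norm. I write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that does not depend on $T$. All parameters may depend on $T$, and limits are taken as $T\to\infty$.

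**Organisation of the paper.** Section 2 sets out the testing problem. Section 3 contains the test and the efficiency bound. Section 4 treats the NKPC, and Section 5 discusses the scope of the results. Proofs are in the appendices.

## 2 Model

Consider the equation
$$y_t=\theta Y_t+\varepsilon_t,\qquad t=1,\dots,T,$$
where $Y_t$ is a scalar endogenous variable. The $k\times1$ vector of IVs $Z_t$ is observed at date $t-1$. Let $\mathcal F_t$ be generated by $Z_1$ and $(y_u,Y_u,Z_{u+1})_{u\le t}$. A variable dated $t$ is *predetermined* if it is $\mathcal F_{t-1}$-measurable.

I test $H_0:\theta=\theta_0$ against $\theta>\theta_0$. Put $\varepsilon_{0t}=y_t-\theta_0Y_t$, and let $\mathcal N_T(K)$ be the set of all laws of the data such that
$$\mathbb E[\varepsilon_{0t}\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\varepsilon_{0t}^4]\le K,\qquad t=1,\dots,T.\tag{1}$$
A sequence of possibly randomised tests $\phi$ is *valid* if
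$$\limsup_T\sup_{Q\in\mathcal N_T(K)}\mathbb E_Q\phi\le\alpha\quad\text{for every }K.$$
This is the limited-information requirement, since the rest of the economy is left unspecified.

Power is evaluated at conventional alternatives with a constant first stage. Write $x_t=Z_t/\sqrt T$.

**Assumption 1.** Under the law $P_\mu$, $\theta=\theta_0+\Delta$ with $\Delta>0$, and
$$Y_t=\sigma_Vm_t+v_t,\qquad m_t=\mu'x_t,\qquad (\varepsilon_t,v_t)\mid\mathcal F_{t-1}\sim N(0,\Omega).$$
Here $\sigma_V^2=\operatorname{Var}(v_t\mid\varepsilon_t)$, and $\Omega$ converges to a positive definite matrix.

Let $\sigma_0^2=\operatorname{Var}(\varepsilon_t+\Delta v_t)$. For orthonormal IVs, $\|\mu\|^2$ is the concentration parameter, measured relative to $\sigma_V^2$. An oracle that uses $m_t$ as its only IV then has local power $\Phi(d-z_\alpha)$, where $d=\lim\Delta\sigma_V\|\mu\|/\sigma_0$.

## 3 Methodology

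### 3.1 A Real-Time Score Test

Let $h_t$ be any predetermined scalar with $|h_t|\le T^{-1/3}\log T$, and put $\xi_t=h_t\varepsilon_{0t}$. Let $\tau$ be the first $n$ at which $\sum_{t\le n}\xi_t^2\ge1$, with $\tau=T$ if there is none. For an independent $\zeta\sim N(0,1)$, define
$$\mathcal S=\sum_{t\le\tau}\xi_t+\Big(1-\sum_{t\le\tau}\xi_t^2\Big)_+^{1/2}\zeta .\tag{2}$$
The test rejects if $\mathcal S>z_\alpha$. Stopping at a fixed level of information, as in Lai and Siegmund (1983), removes the need for the variance of the score to converge. Randomisation can be avoided, conservatively, by never rejecting when the sum of squares stays below one.

**Theorem 1.** For every $K$, $\mathcal S$ converges in distribution to $N(0,1)$, uniformly over $\mathcal N_T(K)$.

This also holds for overlapping errors, where $\mathcal F_{t-1}$ in (1) is replaced by $\mathcal F_{t-1-q}$ for a fixed $q$. In that case, take $h_t$ to be $\mathcal F_{t-1-q}$-measurable. Divide the sample into blocks of length $\lfloor\log T\rfloor$, drop the first $q$ dates of each, and use the block sums of $h_t\varepsilon_{0t}$ in place of $\xi_t$.

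*Proof.* See Appendix A.

Nothing is assumed about $k$, the IVs or the rule that produces $h_t$. The theorem holds for any residual satisfying (1), so inverting the test gives confidence sets for vector parameters too.

### 3.2 A Power Bound for All Valid Tests

Let $\{P_b\}$ be any family of laws under which
$$\varepsilon_{0t}/\sigma_0\mid\mathcal F_{t-1}\sim N(g_t(b),1).$$
Under Assumption 1, $g_t(b)=\Delta\sigma_Vb'x_t/\sigma_0$. For a probability measure $\nu$, let $P=\int P_b\,d\nu(b)$, so that $\mathbb E_P\phi$ is weighted average power. Treating $b$ as drawn from $\nu$, define the real-time forecast $\bar g_t=\mathbb E[g_t(b)\mid\mathcal F_{t-1}]$.

**Theorem 2.**

i. There is a law $Q$ under which $\varepsilon_{0t}\mid\mathcal F_{t-1}\sim N(0,\sigma_0^2)$ and such that, for every test $\phi$ and every $\delta>0$,
$$\mathbb E_P\phi\le\Phi\big(\Phi^{-1}(\mathbb E_Q\phi)+\delta\big)+P\Big(\sum_t\bar g_t^2>\delta^2\Big)+6\Big(\sum_t\mathbb E g_t^4\Big)^{1/2}.\tag{3}$$

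ii. Suppose that $\sigma_0$ has a finite positive limit and $\sum_t\mathbb Eg_t^4\to0$. Suppose also that, under $P$, $\max_t|\bar g_t|=O_p(T^{-1/3})$ and $\sum_t\bar g_t^2\to_p\delta^2>0$. Then no valid test has limiting average power above $\Phi(\delta-z_\alpha)$. This power is attained by (2) with $h_t=\bar g_t/(\delta\sigma_0)$, truncated at $\pm T^{-1/3}\log T$.

*Proof.* See Appendix B.

The law $Q$ keeps every feature of $P$ except the conditional distribution of $\varepsilon_{0t}$. Under $Q$, the first stage responds to past data through an updating rule, as it does when agents or policymakers learn (see Chevillon, Massmann and Mavroeidis, 2010). If the IVs are i.i.d. and exogenous, then $(Z_t,\varepsilon_{0t})$ is i.i.d. under $Q$. The bound therefore binds any test that, like the Sup Score test, restricts only the IVs and the errors.

### 3.3 Constructing the Instrumental Variable

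The following rule does not require $\nu$. Its inputs are a target effect $\Delta$ and a target power $\Phi(\delta-z_\alpha)$.

Set aside the first $T_0=\lceil\sqrt T\rceil$ observations. On these, let $\hat\sigma_0^2$ be the mean square of $\varepsilon_{0t}$. Let $\hat\beta$ and $\hat\sigma_V^2$ be the slope and mean squared residual from regressing $Y_t$ on $\varepsilon_{0t}$, with $\hat\beta=0$ if the slope is undefined. Floor both standard deviations at $1/\log T$. Define
$$\hat V_t=\frac{Y_t-\hat\beta\varepsilon_{0t}}{\hat\sigma_V},\qquad J=\frac{\delta^2\hat\sigma_0^2}{\Delta^2\hat\sigma_V^2},\qquad \kappa=\min\Big\{\frac1{\log T},\frac{\sqrt J}{T^{1/3}}\Big\},\qquad \gamma=1-\frac1{\log T}.$$
Let $[\,\cdot\,]$ denote truncation to $[-\kappa,\kappa]$.

For $t>T_0$, the forecast $\hat f_t$ of $\hat V_t$ combines candidates $f_{ct}$ with prior weights $\omega_c$. There are three families.

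1. *Sparse candidates.* For each $b\in\mathbb Z^k$, take $f_t=b'x_t$. If $b$ has $n$ non-zero entries, its weight is
$$\omega_b=2^{-n-3}\binom kn^{-1}\prod_{j:b_j\ne0}(2b_j)^{-2}.$$

2. *Dense candidates.* Let $\mathcal X$ be the countable set of odd, continuous, compactly supported, piecewise linear functions with rational knots and rational values at the knots. A candidate consists of $M\ge2$ and $\chi_1,\dots,\chi_{M-1}\in\mathcal X$. It forecasts zero for $t\le T/M$. For $r=i/M$ and $rT<t\le(r+1/M)T$, it forecasts $\hat b'x_t$, where
$$\hat b_j=r^{-1/2}\{X_j+\chi_i(X_j)\},\qquad X=r^{-1/2}\sum_{T_0<u\le rT}x_u\hat V_u .$$
The weights are any fixed positive numbers that sum to $1/4$.

3. *Recalibrations.* The two candidates $(1\pm J^{-1/4})\hat f_t$ have weight $1/4$ each.

The weights sum to at most one. The forecast and the IV are
$$\hat f_t=\sum_cw_{ct}[f_{ct}],\qquad w_{ct}\propto\omega_c\exp\Big\{-\frac\gamma2\sum_{T_0<u<t}(\hat V_u-[f_{cu}])^2\Big\},\qquad h_t=\frac{\hat f_t}{\hat\sigma_0\sqrt J},\tag{4}$$
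where $\sum_cw_{ct}=1$, and $\hat f_t=h_t=0$ for $t\le T_0$.

Because of the third family, (4) is an equation in $\hat f_t$. Its right-hand side is continuous and lies in $[-\kappa,\kappa]$, so a solution exists, and I take the smallest. The IV is predetermined and satisfies the bound in Theorem 1. Denote the resulting valid test by $\phi^*$.

### 3.4 The Efficiency Bound with Very Many Instrumental Variables

Let $s$ be the number of non-zero entries of $\mu$. Let $\mathcal O(\mu)$ be the set of vectors obtained from $\mu$ by permuting its entries and changing their signs, and let $\nu$ be uniform on $\mathcal O(\mu)$. This represents an econometrician who knows the magnitudes of the coefficients but not the IVs to which they belong. Define
$$G_\mu=\frac1{2k}\sum_{j=1}^k(\delta_{\mu_j}+\delta_{-\mu_j}),\qquad \boxed{\ \mathcal J(\mu)=2k\,\mathrm{KL}(G_\mu*\varphi\,\|\,\varphi)\ }$$
where $\delta_a$ is a point mass at $a$.

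**Assumption 2.** Assumption 1 and the following conditions hold uniformly when $\mu$ is replaced by any element of $\mathcal O(\mu)$, with the same $\Delta$ and $\Omega$.

i. $\|\mu\|\to\infty$ and $s\lesssim\|\mu\|^2$.

ii. For all fixed $r\in(0,1]$ and $C>0$, $\sup_b|\sum_{t\le rT}(b'x_t)^2-r|\to_p0$. The supremum is over unit vectors with at most $Cs$ non-zero entries.

iii. $\max_t\mathbb E(\mu'Z_t)^4\lesssim\|\mu\|^4$ and $\max_t|m_t|=o_p(\min\{1/\log T,\ T^{-1/3}\|\mu\|\})$.

iv. $\mathrm{KL}(P_\mu\|P_\mu^\circ)=o(\|\mu\|^2)$ for laws $P^\circ_\mu$ that satisfy Assumption 1 and have the following property. Neither the law of $Z_1$ nor that of $Z_{t+1}$ given $(\mathcal F_{t-1},y_t,Y_t)$ depends on $\mu$.

Part i allows each relevant IV to be weak. Part ii is a restricted isometry condition, which permits $k\gg T$, serial correlation and feedback. Part iii rules out influential dates. Part iv says that the dynamics of the IVs reveal little about $\mu$. It holds trivially if the IVs respond to past data through any rule that does not involve $\mu$. Section 4 verifies all four parts for an NKPC.

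The main result of the paper is the following.

**Theorem 3.** Suppose that Assumption 2 holds, that $\Delta\sigma_V\|\mu\|/\sigma_0\to d\in(0,\infty)$, and that $\mathcal J(\mu)/\|\mu\|^2\to\mathcal E$.

i. Every valid test satisfies
$$\limsup_T\int\mathbb E_{P_b}\phi\,d\nu(b)\le\Phi(d\sqrt{\mathcal E}-z_\alpha).$$

ii. For every $\delta\in(0,d\sqrt{\mathcal E}\,]$, $\mathbb E_{P_b}\phi^*\to\Phi(\delta-z_\alpha)$ uniformly over $b\in\mathcal O(\mu)$.

*Proof.* See Appendices D and E.

Thus $\mathcal J(\mu)$ replaces the concentration parameter, and $\mathcal E$ is the share of the oracle's information that survives the search. The test $\phi^*$ depends only on $(\alpha,\Delta,\delta)$. If some valid test reaches average power $\Phi(\delta-z_\alpha)$ against $\Delta$, then part i gives $\delta\le d\sqrt{\mathcal E}$. By part ii, $\phi^*$ then reaches that power at every point of $\mathcal O(\mu)$.

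To interpret the bound, let $U\sim G_\mu$ and $N\sim N(0,1)$ be independent, and put
$$\psi(r)=k\,\mathbb E\big[\mathbb E(U\mid\sqrt rU+N)^2\big].$$
This is the part of the concentration parameter that can be learned from a fraction $r$ of the sample. It is non-decreasing in $r$.

**Proposition 1.**

i. With $I$ denoting mutual information,
$$\mathcal J(\mu)=\int_0^1\psi(r)\,dr=\|\mu\|^2-2k\,I(U;U+N).$$

ii. $\mathcal J(\mu)\ge\|\mu\|^2-k\log(1+\|\mu\|^2/k)$. Equality holds if $G_\mu$ is replaced by a centred normal law with the same variance.

iii. If $s/k\to0$ and $s\lesssim\|\mu\|^2$, then
$$\mathcal J(\mu)=\sum_j\big(\mu_j^2-2\log(k/s)\big)_++o(\|\mu\|^2).$$

*Proof.* See Appendix C.

Leave-one-out and cross-fitting methods train on almost the whole sample, and so aim at $\psi(1)$. By Tweedie's formula, $\psi(1)/k$ is the Fisher information of $G_\mu*\varphi$ relative to $\varphi$. The inequality $\mathcal J(\mu)\le\psi(1)$ is therefore the logarithmic Sobolev inequality of Gross (1975). The deficit in that inequality is the information lost by having to learn the IV in real time.

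For normal coefficients with $a=\|\mu\|^2/k$, $\psi(1)=\|\mu\|^2a/(1+a)$. This corresponds to the many-IV variance of limited-information maximum likelihood. At $a=1$ it is 50% of the oracle's information, whereas $\mathcal E=1-\log2\approx31\%$. As $a\to0$, the ratio $\mathcal J/\psi(1)$ tends to one half.

Exceeding the bound is costly. The proof of Theorem 3 shows that a test with limiting average power $\Phi(d\sqrt{\mathcal E'}-z_\alpha)$, where $\mathcal E'>\mathcal E$, has asymptotic size at least
$$\Phi\big(d(\sqrt{\mathcal E'}-\sqrt{\mathcal E})-z_\alpha\big).$$
If it retains this advantage for all $d$, its size is one.

Macroeconomic IVs are often highly correlated. The next result shows that, for sparse first stages, no correlation pattern makes the search more expensive than it is with orthogonal IVs.

**Theorem 4.** Suppose that Assumption 1 holds with $\Delta\to0$, and put $J_0=\delta^2\sigma_0^2/(\Delta\sigma_V)^2$. Suppose that
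$$\sum_tm_t^2=O_p(J_0),\qquad \max_t|m_t|=o_p\big(\min\{1/\log T,\ T^{-1/3}\sqrt{J_0}\}\big),$$
$$\sum_{j:\mu_j\ne0}\sum_tx_{tj}^2=O_p(s),\qquad s\log(2+\|\mu\|^2/s)=o(J_0).$$
If
$$\sum_{t>T_0}m_t^2-2s\log(k/s)\ge J_0-o_p(J_0),$$
then $\mathbb E_{P_\mu}\phi^*\to\Phi(\delta-z_\alpha)$.

*Proof.* See Appendix E.

By Theorem 3.i and Proposition 1.iii, the constant 2 cannot be lowered.

## 4 Application to the New Keynesian Phillips Curve

Consider the forward-looking NKPC
$$\pi_t=\lambda Y_t+\gamma_f\mathbb E_t[\pi_{t+1}]+u_t,\qquad \mathbb E_{t-1}[u_t]=0,\qquad 0\le\gamma_f<1,$$
where $Y_t$ is the forcing variable. The hypothesis is that the curve is flat, $\lambda=0$.

For a solution with bounded fourth moments, this hypothesis gives $\mathbb E_{t-1}\pi_t=\gamma_f^n\,\mathbb E_{t-1}\pi_{t+n}\to0$ as $n\to\infty$. Conversely, any martingale difference sequence $\pi_t$ solves the flat NKPC with $u_t=\pi_t$. The null hypothesis is therefore exactly (1) with $y_t=\pi_t$ and $\theta_0=0$, whether or not $\gamma_f$ is known.

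Under the alternative, let
$$Y_t=\Pi'Z_t+v_t,\qquad Z_{t+1}=\rho Z_t+\sqrt{1-\rho^2}\,W_{t+1},$$
with $|\rho|<1$ and $\gamma_f$ fixed. The vectors $Z_1,W_2,W_3,\dots$ are i.i.d. $N(0,I_k)$. They are independent of the shocks $(u_t,v_t)$, which are i.i.d. centred normal with a fixed non-singular covariance matrix. Price setters know $\Pi$, and inflation follows the forward solution. Put $\Delta=\lambda/(1-\gamma_f\rho)$ and $\mu=\sqrt T\,\Pi/\sigma_V$.

**Corollary 1.** Suppose that
$$T\|\Pi\|^2\to\infty,\qquad s\lesssim T\|\Pi\|^2=o(T/\log^3T),\qquad s\log(ek/s)=o(T).$$
Suppose also that $\Delta\sqrt T\|\Pi\|/\sqrt{\operatorname{Var}(u_t)}\to d\in(0,\infty)$ and $\mathcal J(\mu)/\|\mu\|^2\to\mathcal E$. Then both parts of Theorem 3 hold for tests of a flat NKPC.

*Proof.* See Appendix F.

As an indication of magnitudes, Dovì (2021) uses $k=359$ IVs. With one relevant IV among that many orthogonal ones, the leading term of the charge is $2\log359\approx11.8$. A concentration parameter of 24 is then worth about 12. These are first-order approximations, not finite-sample values.

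## 5 Conclusion

The information that very many predetermined IVs contain about a structural equation is the information that could have been used to forecast in real time. In the benchmark studied here, it equals the concentration parameter less twice the mutual information needed to learn the first stage. A single valid test attains it.

The results have limits. Size control is general, but the exact constant is proved for Gaussian alternatives with one endogenous variable and non-overlapping errors. The test is tuned to a target effect and power. Its exact computation involves exponentially many candidates, although any predetermined approximation respecting the bound in Theorem 1 remains valid. Finally, the bound concerns limited-information tests. An econometrician who assumes that the first stage is stable under the null hypothesis is not subject to it.

## References

Bekker, P. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* 62.

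Belloni, A., D. Chen, V. Chernozhukov and C. Hansen (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica* 80.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34.

Chernov, A., Y. Kalnishkan, F. Zhdanov and V. Vovk (2010). Supermartingales in prediction with expert advice. *Theoretical Computer Science* 411.

Chevillon, G., M. Massmann and S. Mavroeidis (2010). Inference in models with adaptive learning. *Journal of Monetary Economics* 57.

Chioda, L. and M. Jansson (2009). Optimal invariant inference when the number of instruments is large. *Econometric Theory* 25.

Cover, T. and J. Thomas (2006). *Elements of Information Theory*, 2nd edition. Wiley.

Dawid, A. P. (1984). Statistical theory: the prequential approach. *Journal of the Royal Statistical Society A* 147.

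Ding, J., K. Yang and X. Guo (2026). Unified bootstrap inference with high-dimensional weak instruments in time series. arXiv:2612.36553.

Dovì, M.-S. (2021). Inference on the New Keynesian Phillips Curve with very many instrumental variables. arXiv:2101.09543.

Duncan, T. (1970). On the calculation of mutual information. *SIAM Journal on Applied Mathematics* 19.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics* 97.

Guo, D., S. Shamai and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* 51.

Hall, P. and C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hansen, L. P. (1985). A method for calculating bounds on the asymptotic covariance matrices of generalized method of moments estimators. *Journal of Econometrics* 30.

Lai, T. L. and D. Siegmund (1983). Fixed accuracy estimation of an autoregressive parameter. *Annals of Statistics* 11.

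Mavroeidis, S., M. Plagborg-Møller and J. Stock (2014). Empirical evidence on inflation expectations in the New Keynesian Phillips Curve. *Journal of Economic Literature* 52.

Mikusheva, A. (2021). Many weak instruments in time series econometrics. Working paper, MIT.

Mikusheva, A. and M. Sølvsten (2023). Linear regression with weak exogeneity. arXiv:2308.08958.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Review of Economic Studies* 89.

Reeves, G., J. Xu and I. Zadik (2019). The all-or-nothing phenomenon in sparse linear regression. *Conference on Learning Theory*.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*.

Smith, A. and A. Thakurta (2022). Fully adaptive composition for Gaussian differential privacy. arXiv preprint.

Vovk, V. (1990). Aggregating strategies. *Conference on Learning Theory*.

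Wefelmeyer, W. (1996). Quasi-likelihood models and optimal inference. *Annals of Statistics* 24.

Yang, Y. (2004). Combining forecasting procedures: some theoretical results. *Econometric Theory* 20.

## Appendix A. Proof of Theorem 1

I use the following martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2, with constant limiting variance). If a martingale difference array satisfies $\mathbb E\max_t\xi_t^2\to0$ and $\sum_t\xi_t^2\to_p1$, then its sum converges in distribution to $N(0,1)$.

Take any sequence of laws in $\mathcal N_T(K)$. The terms $\xi_t1\{t\le\tau\}$ are martingale differences, and
$$\mathbb E\max_t\xi_t^2\le T^{-2/3}(\log T)^2(KT)^{1/2}\to0.$$
Write $\zeta=T^{-1/2}\sum_{i\le T}\zeta_i$ with i.i.d. standard normal $\zeta_i$, and append the corresponding $T$ terms of (2) to the array. If the stopped sum of squares reaches one, it exceeds one by at most $\max_t\xi_t^2$. Otherwise the appended terms bring it to $1+o_p(1)$. The central limit theorem applies.

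With overlap, consider a retained date $t$. The date $t-1-q$ is no earlier than the end of the preceding block, so the block sums are martingale differences. The bound on their maximum increases by a factor of at most $(\log T)^2$, and the same argument applies. ∎

## Appendix B. Proof of Theorem 2

**Lemma B.1.** If $\mathbb EA=0$ and $N\sim N(0,1)$ is independent of $A$, then $\mathrm{KL}(\operatorname{law}(A+N)\|\varphi)\le\mathbb EA^4$.

*Proof.* Every centred law is a mixture of centred laws on at most two points. By convexity of relative entropy, it suffices to treat a support $\{-a,b\}$.

If $\max(a,b)\le1$, let $A'$ be an independent copy of $A$. Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}\le\mathbb Ee^{AA'}-1\le(\mathbb EA^2)^2\le\mathbb EA^4.$$
Otherwise, convexity gives $\mathrm{KL}\le\mathbb EA^2/2=ab/2$, while $\mathbb EA^4=ab(a^2-ab+b^2)\ge3ab/4$. ∎

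**Lemma B.2.** Let $\eta_t\mid\mathcal F_{t-1}\sim N(0,1)$, and let $a_t\in\mathbb R^k$ be predetermined.

i. If $\sum_ta_ta_t'=H$ is non-random, then $\sum_ta_t\eta_t\sim N(0,H)$.

ii. If $\|\sum_ta_ta_t'-rI_k\|\to_p0$ for a fixed $r>0$, then on an enlarged space there is $N\sim N(0,I_k)$ with $\|\sum_ta_t\eta_t-\sqrt rN\|=o_p(\sqrt k)$.

*Proof.* Part i holds because $\exp\{\mathrm iu'\sum_{t\le n}a_t\eta_t+\frac12\sum_{t\le n}(u'a_t)^2\}$ is a bounded martingale for each $u$.

For part ii, choose $\epsilon_T\to0$ such that the deviation is at most $\epsilon_T$ with probability tending to one. Stop just before the partial sum of $a_ta_t'$ ceases to be bounded by $(r+\epsilon_T)I_k$. Append $k$ Gaussian terms that complete it to $(r+\epsilon_T)I_k$. By part i, the total is $\sqrt{r+\epsilon_T}\,N$. With probability tending to one, no early stop occurs and the appended vector has conditional second moment at most $2\epsilon_Tk$. ∎

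**Lemma B.3.** Let $\varepsilon_{0t}=\sigma_0(g_t+\eta_t)$, with $\sigma_0$ bounded, $g_t$ predetermined and $\eta_t\mid\mathcal F_{t-1}\sim N(0,1)$. Put $a_t=\sigma_0h_t$. Suppose that $\sum_t(a_t^2+g_t^2)=O_p(1)$, that $\sum_ta_t^2\ge1-o_p(1)$, and that
$$\max_n\Big|\sum_{t\le n}a_t(g_t-\delta a_t)\Big|=o_p(1).$$
Then $\mathcal S$ converges in distribution to $N(\delta,1)$.

*Proof.* Since $\max_t|a_t|\le\sigma_0T^{-1/3}\log T$, both $\sum_ta_t^2g_t^2$ and $\sum_ta_t^4$ are $o_p(1)$. The second sum is half the predictable variation of $\sum_ta_t^2(\eta_t^2-1)$. Hence the partial sums of $\xi_t^2$, $a_t^2\eta_t^2$ and $a_t^2$ differ by $o_p(1)$, uniformly in $n$.

All three therefore tend to one at $\tau$, and the last term in (2) vanishes. The central limit theorem applies to $\sum_{t\le\tau}a_t\eta_t$, and $\sum_{t\le\tau}a_tg_t\to_p\delta$. ∎

*Proof of part i.* Factor $P$, date by date, into two kernels. The first is the law of $\varepsilon_{0t}$ given $\mathcal F_{t-1}$. The second is the law of $(Y_t,Z_{t+1})$ given $(\mathcal F_{t-1},\varepsilon_{0t})$.

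Keep the second kernel and the law of $Z_1$. Replace the first kernel by $N(\sigma_0\bar g_t,\sigma_0^2)$ to obtain $P'$, and by $N(0,\sigma_0^2)$ to obtain $Q$. The three laws are equivalent. By the chain rule and Lemma B.1,
$$\mathrm{KL}(P\|P')\le\sum_t\mathbb E(g_t-\bar g_t)^4\le16\sum_t\mathbb Eg_t^4 .$$
By Pinsker's inequality, the total variation distance between $P$ and $P'$ is at most $(8\sum_t\mathbb Eg_t^4)^{1/2}$.

Let $g_t'=\bar g_t1\{\sum_{u\le t}\bar g_u^2\le\delta^2\}$, and define $P''$ like $P'$ with $g'_t$ in place of $\bar g_t$. These two laws coincide on the event $\{\sum_t\bar g_t^2\le\delta^2\}$.

As in Smith and Thakurta (2022), append one observation $\varepsilon_{0,T+1}/\sigma_0$. It is conditionally standard normal under $Q$. Under $P''$, its mean is shifted by $g'_{T+1}=(\delta^2-\sum_{t\le T}g_t'^2)^{1/2}$. Then
$$\frac{dP''}{dQ}=e^{\Lambda-\delta^2/2},\qquad \Lambda=\sum_{t\le T+1}g_t'\varepsilon_{0t}/\sigma_0.$$
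By Lemma B.2.i, $\Lambda\sim N(0,\delta^2)$ under $Q$. The Neyman–Pearson lemma gives
$$\mathbb E_{P''}\phi\le\Phi(\Phi^{-1}(\mathbb E_Q\phi)+\delta).$$
Passing from $P''$ to $P'$ costs at most $P'(\sum_t\bar g_t^2>\delta^2)$. Using the total variation bound once for this probability and once for $\phi$ yields (3).

*Proof of part ii.* Apply (3) with constants decreasing to $\delta$, noting that $Q\in\mathcal N_T(3\sigma_0^4)$. For attainment, apply Lemma B.3 under $P'$, whose distance from $P$ tends to zero. ∎

## Appendix C. Proof of Proposition 1

Let $\operatorname{mmse}(r)=\mathbb E\operatorname{Var}(U\mid\sqrt rU+N)$, so that $\psi(r)=\|\mu\|^2-k\operatorname{mmse}(r)$. Guo, Shamai and Verdú (2005, Theorem 1) show that
$$I(U;U+N)=\tfrac12\int_0^1\operatorname{mmse}(r)\,dr\qquad\text{whenever }\mathbb EU^2<\infty.$$
Also, $\mathbb EU^2/2=I(U;U+N)+\mathrm{KL}(G_\mu*\varphi\|\varphi)$. This proves part i. Part ii follows because a normal input maximises the mutual information for a given variance.

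For part iii, put $L=2\log(k/s)\to\infty$ and $p=G_\mu*\varphi$. The ratio $p/\varphi$ is even and at most $1+e^{(x^2-L)/2}$, and
$$\mathcal J/2=\sum_j\mathbb E\log(p/\varphi)(\mu_j+N).$$
Fix $K\ge1$ and split the sum into three groups.

- Terms with $\mu_j=0$ are non-positive by Jensen's inequality.
- Terms with $0<|\mu_j|\le K$ sum to at most $o(s)$, by dominated convergence.
- Each remaining term is at most $\frac12(\mu_j^2-L)_++3|\mu_j|$, and $\sum_{|\mu_j|>K}|\mu_j|\le\|\mu\|^2/K$.

Letting $K\to\infty$ gives the upper bound.

For the lower bound, take $f(x)=\frac{1-\epsilon}2(x^2-L)_+$ in the variational inequality
$$\mathrm{KL}(p\|\varphi)\ge\int fp-\int(e^f-1)\varphi.$$
Since $f$ is convex and even, $k\int fp\ge\frac{1-\epsilon}2\sum_j(\mu_j^2-L)_+$. Moreover,
$$k\int(e^f-1)\varphi\le2k\varphi(\sqrt L)\int_{\sqrt L}^\infty e^{-\epsilon(x^2-L)/2}dx\le\frac s{\epsilon\sqrt L}=o(\|\mu\|^2).$$
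Let $\epsilon\to0$. ∎

## Appendix D. Proof of Theorem 3.i

It suffices to argue along subsequences of two kinds. In the *sparse case*, $s/k\to0$. In the *dense case*, $k\lesssim s$. There, $k\lesssim\|\mu\|^2$, and Assumption 2.ii gives convergence in operator norm.

Let $\beta$ be the population slope of $v_t$ on $\varepsilon_t$. Then
$$V_t=(Y_t-\beta\varepsilon_t)/\sigma_V=m_t+\eta_t,$$
where $\eta_t$ is standard normal given $(\mathcal F_{t-1},\varepsilon_t)$. Since $\theta$ is the same throughout $\mathcal O(\mu)$, $V_t$ is a function of the data. Define
$$\ell(b)=\sum_t\{b'x_tV_t-\tfrac12(b'x_t)^2\},\qquad B=\int e^{\ell(b)}d\nu(b),\qquad \bar m_t=\mathbb E_P[m_t\mid\mathcal F_{t-1}].$$

**Step 1. Under $P$, $\sum_t\bar m_t^2\le2\log B+o_p(\|\mu\|^2)$.**

Let $P^\circ=\int P_b^\circ d\nu$. Let $P_0^\circ$ have the same mechanism for the IVs and a zero first stage. Then $B=dP^\circ/dP_0^\circ$.

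Put $F=\sum_t(\bar m_tV_t-\bar m_t^2/2)$. Since $\mathbb E_{P^\circ}[e^F/B]=\mathbb E_{P_0^\circ}e^F\le1$, the event $\{F>\log B+x\}$ has $P^\circ$-probability at most $e^{-x}$. By the data-processing inequality, its $P$-probability is at most
$$\{\mathrm{KL}(P\|P^\circ)+\log2\}/x.$$
For $x=\epsilon\|\mu\|^2$, this tends to zero by Assumption 2.iv and convexity.

Finally, $F-\frac12\sum_t\bar m_t^2=\sum_t\bar m_t(V_t-\bar m_t)$ is a $P$-martingale. Its variance is at most
$$\sum_t\mathbb E(m_t^2+m_t^4)\lesssim\|\mu\|^2+\|\mu\|^4/T=o(\|\mu\|^4).$$

The next two steps show that
$$2\log B\le\mathcal J(\mu)+o_p(\|\mu\|^2)\tag{D.1}$$
under every sequence of laws with coefficients in $\mathcal O(\mu)$, and hence under $P$. Relabel the true coefficient as $\mu$. With $\Sigma=\sum_tx_tx_t'$ and $S=\sum_tx_t\eta_t$,
$$\ell(b)=b'\Sigma\mu+b'S-\tfrac12b'\Sigma b.$$

**Step 2. The sparse case.**

Let $K\to\infty$ so slowly that $(s/k)e^{K^3}\to0$. Put $H=\{j:|\mu_j|>K\}$, so that $|H|\le\|\mu\|^2/K^2$. Write $b=b_H+b_-$, where $b_H$ keeps the coordinates in $H$.

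The process $\|\sum_{t\le n}x_{t,H}\eta_t\|^2$ has compensator $\sum_{t\le n}\|x_{t,H}\|^2=O_p(|H|)$. Lenglart's inequality gives $\|S_H\|^2=O_p(|H|)$. Together with Assumption 2.ii, this yields, uniformly over $b\in\mathcal O(\mu)$,
$$\ell(b)=A(b)+\{b_-'S-\tfrac12b_-'\Sigma b_-\}+o_p(\|\mu\|^2),\qquad A(b)=b'\mu-\tfrac12\|b_H\|^2 .$$
The exponential of the term in braces has expectation at most one. By Markov's inequality,
$$\log B\le\log\int e^{A}d\nu+o_p(\|\mu\|^2).$$

For $j\in H$, $b_j\mu_j-b_j^2/2\le\frac12\mu_j^21\{b_j\ne0\}$. For $j\notin H$, $b_j\mu_j\le b_j^2/K+K^31\{b_j\mu_j\ne0\}$. Thus
$$A(b)\le\|\mu\|^2/K+\sum_ja_j1\{b_j\ne0\},$$
where $a_j=\mu_j^2/2$ on $H$, $a_j=K^3$ on the rest of the support of $\mu$, and $a_j=0$ elsewhere.

Under $\nu$, any $n$ given coordinates are all non-zero with probability at most $(s/k)^n$. Expanding $\prod_j\{1+(e^{a_j}-1)1\{b_j\ne0\}\}$ therefore gives
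$$\log\int e^Ad\nu\le\frac{\|\mu\|^2}K+\sum_j\log\Big\{1+\frac sk(e^{a_j}-1)\Big\}.$$
The terms outside $H$ sum to at most $s(s/k)e^{K^3}=o(s)$. Each term in $H$ is at most $\log2+\frac12(\mu_j^2-2\log(k/s))_+$. Proposition 1.iii now gives (D.1).

**Step 3. The dense case.**

By Lemma B.2.ii, there is $X=\mu+N$ with $N\sim N(0,I_k)$ such that, uniformly over $\mathcal O(\mu)$,
$$\ell(b)=b'X-\tfrac12\|b\|^2+o_p(\|\mu\|^2).$$
Round the entries of $b$ towards zero on a grid of mesh $\epsilon=\|\mu\|^{-1/2}$. This changes $b'X-\frac12\|b\|^2$ by at most $\epsilon\sqrt k(\|X\|+\|\mu\|)=o_p(\|\mu\|^2)$. It maps $\nu$ to the uniform law $\tilde\nu$ on $\mathcal O(\tilde\mu)$, where $\tilde\mu$ is the rounded $\mu$.

If the entries of $\tilde\mu$ have $D$ distinct absolute values, then $\epsilon^2\sum_{l<D}l^2\le\|\mu\|^2$. Hence $D\lesssim\|\mu\|$.

Under i.i.d. sampling from an empirical distribution on $D$ points, that same empirical distribution recurs with probability at least $(k+1)^{-D}$ (Cover and Thomas, 2006, Theorem 11.1.4). Applied to the absolute values, this gives $\tilde\nu\le(k+1)^DG_{\tilde\mu}^{\otimes k}$. Since $D\log(k+1)=o(\|\mu\|^2)$,
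$$\log B\le\sum_j\Lambda(X_j)+o_p(\|\mu\|^2),\qquad \Lambda(x)=\log\int e^{ux-u^2/2}dG_{\tilde\mu}(u).$$

The function $\Lambda$ is even and $\int e^\Lambda\varphi=1$. The variational inequality for relative entropy gives
$$\mathbb E\sum_j\Lambda(X_j)=k\int\Lambda\,(G_\mu*\varphi)\le\mathcal J(\mu)/2.$$

It remains to bound the variance. Put $a=\|\mu\|^2/k$. The function $\Lambda$ is convex and satisfies $-a/2\le\Lambda(x)\le x^2/2$. For $x\ge0$ and $u=\sqrt{x^2+a}$,
$$0\le\Lambda'(x)\le\{\Lambda(x+u)-\Lambda(x)\}/u\le\tfrac52u.$$
By the Gaussian Poincaré inequality, $\operatorname{Var}\sum_j\Lambda(X_j)\lesssim\|\mu\|^2+k=o(\|\mu\|^4)$. This proves (D.1).

**Step 4. Conclusion.**

Apply Theorem 2.i with $g_t=\Delta\sigma_Vm_t/\sigma_0$. Assumption 2.iii gives $\sum_t\mathbb Eg_t^4\lesssim1/T$. Step 1 and (D.1) give $\sum_t\bar g_t^2\le d^2\mathcal E+o_p(1)$. Hence, for every $\delta>d\sqrt{\mathcal E}$ and every test,
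$$\mathbb E_P\phi\le\Phi(\Phi^{-1}(\mathbb E_Q\phi)+\delta)+o(1).$$
For a valid test, $\limsup\mathbb E_Q\phi\le\alpha$. Let $\delta$ decrease to $d\sqrt{\mathcal E}$. ∎

## Appendix E. Proofs of Theorem 3.ii and Theorem 4

Sums over $t$ in this appendix start at $T_0+1$. Let $J_0$ be as in Theorem 4. Define the gain of a candidate by
$$\Gamma_c=\sum_t\{m_t^2-(f_{ct}-m_t)^2\}.$$
For a distribution $\varrho$ over candidates, write $\mathrm{KL}(\varrho\|\omega)=\sum_c\varrho_c\log(\varrho_c/\omega_c)$, and let $\mathbb E_\varrho$ denote averaging over $c$.

**Lemma E.1.** Suppose that Assumption 1 holds, that $\Delta\to0$, and that the first two displayed conditions on $m_t$ in Theorem 4 hold.

i. $\sum_t\hat f_t^2=O_p(J_0)$ and $\max_n|\sum_{t\le n}\hat f_t(m_t-\hat f_t)|=o_p(J_0)$.

ii. Let $\varrho$ be non-random and finitely supported, with $\mathbb E_\varrho\sum_tf_{ct}^2=O_p(J_0)$ and $\mathrm{KL}(\varrho\|\omega)=O(J_0)$. Then
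$$\sum_t\hat f_t^2\ge\mathbb E_\varrho\Gamma_c-2\,\mathrm{KL}(\varrho\|\omega)-o_p(J_0).$$

iii. If $\sum_t\hat f_t^2\ge J_0-o_p(J_0)$, then the power of $\phi^*$ tends to $\Phi(\delta-z_\alpha)$.

*Proof.* **Preliminary estimates.** On the initial sample, the second-moment matrix of $(\varepsilon_{0t},Y_t)$ differs from the covariance matrix of $(\varepsilon_t+\Delta v_t,v_t)$ by
$$O_p\big(T_0^{-1/2}+\max_tm_t^2\big)=O_p(\log^{-2}T).$$
Hence $J/J_0\to_p1$. For $t>T_0$,
$$\hat V_t=\tilde m_t+\tilde\eta_t,\qquad \tilde m_t=\frac{(1-\hat\beta\Delta)\sigma_V}{\hat\sigma_V}m_t,\qquad \tilde\eta_t\mid\mathcal F_{t-1}\sim N(0,\tilde\sigma^2).$$
The factor multiplying $m_t$ is $1+o_p(1)$. The variance $\tilde\sigma^2$ is $\mathcal F_{T_0}$-measurable and equals $1+O_p(\log^{-2}T)$.

Put $\gamma'=\gamma(1-\gamma\tilde\sigma^2)=(1+o_p(1))/\log T$. With probability tending to one, $16\kappa^2\le\gamma'\le1$, $\tilde\sigma^2\le2$ and $\max_t|\tilde m_t|\le\kappa$. Each inequality concerns predetermined quantities. I may therefore stop all processes before the first violation and assume that they hold.

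**A supermartingale.** Define
$$U_n=\sum_c\omega_c\exp\Big(\frac\gamma2\sum_{t\le n}\{(\hat V_t-\hat f_t)^2-(\hat V_t-[f_{ct}])^2\}\Big).$$
With $d_c=[f_{ct}]-\hat f_t$ and $a=\tilde m_t-\hat f_t$,
$$\mathbb E[U_t/U_{t-1}\mid\mathcal F_{t-1}]=\sum_cw_{ct}\exp(\gamma ad_c-\gamma'd_c^2/2).$$
The function $x\mapsto\exp(\gamma ax-\gamma'x^2/2)$ is concave on $[-2\kappa,2\kappa]$, because $(\gamma a-\gamma'x)^2\le16\kappa^2\le\gamma'$ there. Since $\sum_cw_{ct}d_c=0$, Jensen's inequality bounds the conditional expectation by one. Thus $U_n$ is a non-negative supermartingale that starts at no more than one. It follows that $\max_n\log U_n\le O_p(1)$.

**An oracle inequality.** Put
$$\hat R_n=\sum_{t\le n}(\hat f_t-\tilde m_t)^2,\qquad R_n(\varrho)=\mathbb E_\varrho\sum_{t\le n}([f_{ct}]-\tilde m_t)^2,\qquad D_t=\mathbb E_\varrho[f_{ct}]-\hat f_t,$$
where $D_t$ uses the truncated candidates. Jensen's inequality applied to $\log U_n$ gives, uniformly in $n$,
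$$\hat R_n\le R_n(\varrho)+\frac2\gamma\mathrm{KL}(\varrho\|\omega)-2\sum_{t\le n}\tilde\eta_tD_t+O_p(1).$$
The maximal inequality for the Gaussian exponential supermartingale gives, again uniformly in $n$,
$$-\sum_{t\le n}\tilde\eta_tD_t\le J_0^{-1/2}\sum_{t\le n}D_t^2+O_p(J_0^{1/2}).$$
Also, $\sum_{t\le n}D_t^2\le2\hat R_n+2R_n(\varrho)$. Consequently, whenever $R_T(\varrho)=O_p(J_0)$ and $\mathrm{KL}(\varrho\|\omega)=O(J_0)$,
$$\hat R_n\le R_n(\varrho)+\frac2\gamma\mathrm{KL}(\varrho\|\omega)+O_p(J_0^{1/2})\quad\text{uniformly in }n.\tag{E.1}$$
Truncation moves a forecast closer to $\tilde m_t$. Hence (E.1) also holds with untruncated candidates on the right.

**Part i.** The candidate $b=0$ gives $\hat R_T=O_p(J_0)$, and hence $\sum_t\hat f_t^2=O_p(J_0)$. Apply (E.1) to each recalibration, with $\epsilon=J^{-1/4}$. This gives
$$\mp2\epsilon\sum_{t\le n}\hat f_t(\hat f_t-\tilde m_t)\le\epsilon^2\sum_t\hat f_t^2+O_p(J_0^{1/2}).$$
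Thus $\max_n|\sum_{t\le n}\hat f_t(\hat f_t-\tilde m_t)|=O_p(J_0^{3/4})$. By the Cauchy–Schwarz inequality, replacing $\tilde m_t$ by $m_t$ costs $o_p(J_0)$.

**Part ii.** Combine (E.1), part i and $\gamma\to1$ with the identity
$$\sum_t\hat f_t^2=\sum_t\tilde m_t^2-\hat R_T+2\sum_t\hat f_t(\hat f_t-\tilde m_t).$$

**Part iii.** Apply Lemma B.3. There, $a_t=(1+o_p(1))\hat f_t/\sqrt{J_0}$, with a factor that does not depend on $t$, and $g_t=\delta m_t/\sqrt{J_0}$. Its conditions follow from part i. ∎

I also need a bound on the weights. Suppose that $b\in\mathbb Z^k$ is supported on a set of size $n\ge1$ and satisfies $|b_j|\le|\mu_j|+1$. Then $\binom kn\le(ek/n)^n$ and concavity of the logarithm give, for a universal constant $C$,
$$\log(1/\omega_b)\le n\log(k/n)+Cn\log(2+\|\mu\|^2/n).\tag{E.2}$$

*Proof of Theorem 4.* Let $\varrho$ round each $\mu_j$ independently to an adjacent integer, preserving its mean. Then
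$$\mathbb E_\varrho\sum_t(b'x_t-m_t)^2\le\tfrac14\sum_{j:\mu_j\ne0}\sum_tx_{tj}^2=O_p(s)=o_p(J_0).$$
By (E.2), $\mathrm{KL}(\varrho\|\omega)\le s\log(k/s)+o(J_0)$. The hypotheses of the theorem make this $O(J_0)$. Parts ii and iii of Lemma E.1 give the result. ∎

*Proof of Theorem 3.ii.* Take any sequence in $\mathcal O(\mu)$ and relabel it as $\mu$. Here $J_0/\|\mu\|^2\to\delta^2/d^2\le\mathcal E$, and Assumption 2 implies the conditions of Lemma E.1. It therefore suffices to prove that
$$\sum_t\hat f_t^2\ge\mathcal J(\mu)-o_p(\|\mu\|^2).\tag{E.3}$$
By monotonicity in $r$, Assumption 2.ii is unaffected by deleting the first $T_0$ dates. I again distinguish the two cases of Appendix D.

**The sparse case.** Put $L=2\log(k/s)$, $A=\{j:\mu_j^2>L\}$ and $n=|A|$. If $n=0$, (E.3) follows from Proposition 1.iii. Otherwise, let $b$ round $\mu_j$ to the nearest integer on $A$ and vanish elsewhere.

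We have $n\le\|\mu\|^2/L=o(\|\mu\|^2)$. By Assumption 2.ii,
$$\Gamma_b=2b'\mu-\|b\|^2+o_p(\|\mu\|^2)=\sum_{j\in A}\mu_j^2+o_p(\|\mu\|^2).$$
Since $s\lesssim\|\mu\|^2$ and $n=o(\|\mu\|^2)$, both $n\log(s/n)$ and $n\log(2+\|\mu\|^2/n)$ are $o(\|\mu\|^2)$. Thus (E.2) gives $2\log(1/\omega_b)\le nL+o(\|\mu\|^2)$. Lemma E.1.ii and Proposition 1.iii yield (E.3).

**The dense case.** Fix a dense candidate $c$ and $r=i/M$. Apply Lemma B.2.ii to $\tilde\eta_t/\tilde\sigma$. The vector $X$ of Section 3.3 then satisfies
$$\|X-\sqrt r\mu-N\|=o_p(\|\mu\|),\qquad N\sim N(0,I_k).$$
The function $\chi_i$ is bounded and Lipschitz. By Chebyshev's inequality,
$$\|\hat b-\mu\|^2=\frac1r\sum_j\mathbb E\{N_j+\chi_i(\sqrt r\mu_j+N_j)\}^2+o_p(\|\mu\|^2).$$

Let $p_r$ be the density of $\sqrt rU+N_1$, where $U\sim G_\mu$ is independent of $N_1$. Put $\chi_r^*=p_r'/p_r$, which equals $-\mathbb E[N_1\mid\sqrt rU+N_1=\cdot\,]$. Because $\chi_i$ is odd, the sum above equals
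$$k\Big\{r\operatorname{mmse}(r)+\int(\chi_i-\chi_r^*)^2p_r\Big\}.$$

On each block, $\sum_tx_tx_t'=I_k/M+o_p(1)$ in operator norm. Therefore $\sum_tf_{ct}^2=O_p(\|\mu\|^2)$ and
$$\Gamma_c=\frac1M\sum_{i=1}^{M-1}\Big\{\psi(i/M)-\frac{kM}i\int(\chi_i-\chi_{i/M}^*)^2p_{i/M}\Big\}+o_p(\|\mu\|^2).\tag{E.4}$$
The function $\psi$ is non-decreasing with values in $[0,\|\mu\|^2]$. By Proposition 1.i,
$$\frac1M\sum_{i=1}^{M-1}\psi(i/M)\ge\mathcal J(\mu)-\|\mu\|^2/M.$$

It remains to choose the $\chi_i$, and I pass to a further subsequence. Jensen's inequality gives $\int\chi_r^{*2}p_r\le1$ and $\int\chi_r^{*4}p_r\le3$. If $\|\mu\|^2/k\to\infty$, the choice $\chi_i=0$ makes the subtracted terms in (E.4) $o(\|\mu\|^2)$.

Otherwise, take $\|\mu\|^2/k$ to be bounded and $G_\mu$ to converge weakly. Then $p_r$ and $p_r'$ converge locally uniformly, and the limit $p_r^\infty$ is positive. By tightness and the fourth-moment bound, for every $\chi\in\mathcal X$,
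$$\int(\chi-\chi_r^*)^2p_r\to\int\big(\chi-(p_r^\infty)'/p_r^\infty\big)^2p_r^\infty .$$
The set $\mathcal X$ is dense among the odd functions in $L^2(p_r^\infty)$. Since $k\lesssim\|\mu\|^2$, fixed $\chi_1,\dots,\chi_{M-1}$ can be chosen so that the subtracted terms in (E.4) eventually total at most $\|\mu\|^2/M$.

The weight of this candidate does not depend on $T$. Lemma E.1.ii gives
$$\sum_t\hat f_t^2\ge\mathcal J(\mu)-2\|\mu\|^2/M-o_p(\|\mu\|^2).$$
As $M$ is arbitrary, (E.3) follows. ∎

## Appendix F. Proof of Corollary 1

The forward solution is $\pi_t=\lambda Y_t+\gamma_f\Delta\,\Pi'Z_{t+1}+u_t$. Substituting for $Z_{t+1}$ and using $\lambda+\gamma_f\rho\Delta=\Delta$ gives
$$\pi_t=\Delta Y_t+\varepsilon_t,\qquad \varepsilon_t=u_t-\gamma_f\rho\Delta v_t+\gamma_f\Delta\sqrt{1-\rho^2}\,\Pi'W_{t+1}.$$
The pair $(\varepsilon_t,v_t)$ is normal and independent of $\mathcal F_{t-1}$. Its covariance matrix depends on $\Pi$ only through $\|\Pi\|$, and converges to that of $(u_t,v_t)$. Hence Assumption 1 holds. Assumption 2.i holds by hypothesis.

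For a unit vector $b$, $b'Z_t$ is a stationary Gaussian autoregression with unit variance. By the Hanson–Wright inequality, for fixed $r$ and small $\epsilon>0$,
$$\mathbb P\Big(\Big|\sum_{t\le rT}(b'x_t)^2-r\Big|>\epsilon\Big)\le2e^{-c\epsilon^2T}$$
for large $T$ and some $c>0$. Take a $1/4$-net of the unit sphere on each support of size at most $Cs$. The union of these nets has $\exp\{O(s\log(ek/s))\}=e^{o(T)}$ points. A union bound gives Assumption 2.ii.

Assumption 2.iii follows from normality and $\max_t|m_t|=O_p(\|\mu\|\sqrt{\log T/T})$.

Finally, let $P_\mu^\circ$ make $W_{t+1}$ independent of $(\varepsilon_t,v_t)$ while keeping their marginal laws. Then
$$\mathrm{KL}(P_\mu\|P_\mu^\circ)=\frac T2\log\Big(1+\frac{\gamma_f^2\Delta^2(1-\rho^2)\|\Pi\|^2}{\operatorname{Var}(u_t\mid v_t)}\Big)=O(1),$$
which gives Assumption 2.iv. All of these bounds are uniform over $\mathcal O(\mu)$, so Theorem 3 applies. ∎
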